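# Online KL-Regularized Reinforcement Learning with Low Bellman Rank under On-Policy, Heavy-Tailed Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of on-policy, heavy-tailed approximation error in KL-regularized contextual bandits and episodic reinforcement learning (RL). For a value class $\mathcal F$ of Bellman rank $d$, we give an algorithm with regret $\widetilde O(\eta H^5d^2\log|\mathcal F|)$ plus a misspecification term. Here $H$ is the horizon and $1/\eta$ is the regularization strength. The algorithm needs no Bellman completeness, no coverage, and no knowledge of the misspecification level. If the Bellman residuals are low rank up to errors of on-policy $L_p$ norm $\zeta$, the misspecification term per episode is of order

$$\min\Big\{H\sqrt d\,\zeta,\ \ \eta H^2\zeta^2+\eta^{p-1}\big(H\sqrt d\,\zeta\big)^p\Big\},\qquad 1\le p<\infty .$$

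Over $T$ episodes, lower bounds match this expression up to logarithmic factors whenever $\eta H\gtrsim\log T$ and $\sqrt d\,\zeta\lesssim1$.

## 1 Introduction

This paper concerns online RL with a KL penalty toward a reference policy, the objective used in much of language-model post-training. The curvature of the penalty permits regret logarithmic in the number of episodes (Zhao et al., 2025). Hong et al. (2026) took up the question of how much of this benefit survives when the function class is wrong.

Their misspecification condition is strong in two respects. It bounds the error at every state and action, although a learned reward model may be accurate on typical responses and badly wrong on a few. It also requires the class to approximate every Bellman backup that the algorithm generates. Hong et al. leave open on-policy error measures, heavy-tailed errors, and the optimal dependence on the horizon.

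The weaker assumptions call for a different method. The analyses above use an estimate that is optimistic at every state and action, and an average error bound does not supply one. Methods for low Bellman rank need only average errors (Jiang et al., 2017), but they control the value to first order and so give slow rates.

We therefore ask whether logarithmic regret is possible from on-policy conditions alone, and what heavy tails cost. Our contributions are the following.

- **Logarithmic regret under low Bellman rank.** We prove polylogarithmic regret, linear in $\eta$, without completeness or coverage. To our knowledge this is new even under exact realizability.
- **On-policy, heavy-tailed misspecification.** Errors are measured only in expectation under the Gibbs policies of the class and the comparator. The learner knows neither their size nor their tail. Reward noise needs only a bounded variance.
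- **Matching lower bounds.** The misspecification term has the optimal dependence on $\eta,H,d,\zeta$ for every $p$, up to logarithms. In particular, an on-policy mean squared error $\zeta^2$ costs about $\eta H^2d\zeta^2$ per episode, however small $\zeta$ is.

## 2 Related Work

**General function approximation.** Bellman rank, optimistic elimination by average Bellman errors, and the volumetric argument that counts eliminations are due to Jiang et al. (2017). We use the Q-type rank of Jin et al. (2021); see also Du et al. (2021). Dong et al. (2020) obtain $\sqrt T$ regret by testing at several scales. Our algorithm builds on these ideas. The new ingredient is a family of tests whose variance shrinks with the current suboptimality.

**KL-regularized bandits and RL.** Tiapkin et al. (2023) prove fast rates for regularized MDPs, and Liu (2026) gives sharp tabular rates with a generative model. Zhao et al. (2025) prove logarithmic regret under bounded eluder dimension and, in RL, completeness. Ji et al. (2026) show that linear dependence on $\eta$ is necessary. Wang et al. (2026) remove the eluder dimension in realizable contextual bandits at the cost of a factor $e^{2\eta}$. Our rule for choosing a candidate is related to the optimism term of Xie et al. (2024), whose guarantee has the slow rate.

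**Misspecification and heavy tails.** Without regularization, errors are amplified by about $\sqrt d$ (Du et al., 2020; Lattimore et al., 2020). Our lower bound adapts their nearly orthogonal features. Coverage can prevent amplification (Amortila et al., 2024). Foster et al. (2020) and Li and Yang (2024) treat averaged and policy-dependent errors at slow rates. Kwa et al. (2024) show that a KL penalty does not protect against a proxy whose error is heavy-tailed under the reference policy. We also use median-of-means estimation, as in Bubeck et al. (2013), and a split according to importance weights that resembles the estimator of Wang et al. (2017).

## 3 Preliminaries

### 3.1 KL-Regularized RL

Each episode starts from a state $s_1$ drawn from a fixed unknown distribution. At step $h\in[H]$ the learner chooses $a_h$, and a fixed unknown kernel draws $(R_h,s_{h+1})$ given $(s_h,a_h)$. The reward $R_h$ has conditional mean in $[0,1]$ and conditional variance at most $1$. Contextual bandits are the case $H=1$. For a known reference policy $\pi_{\rm ref}$ and $\eta>0$, let

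$$J(\pi)=\mathbb E^\pi\sum_{h=1}^H\Big[R_h-\frac1\eta\log\frac{\pi_h(a_h\mid s_h)}{\pi_{{\rm ref},h}(a_h\mid s_h)}\Big].$$

The learner has a finite class $\mathcal F$ of tuples $f=(f_1,\dots,f_H)$, with $f_h:\mathcal S\times\mathcal A\to[0,H]$. Each $f$ defines a soft value and a Gibbs policy:

$$V_{f,h}(s)=\frac1\eta\log\mathbb E_{a\sim\pi_{{\rm ref},h}(\cdot\mid s)}e^{\eta f_h(s,a)},\qquad \pi_{f,h}(a\mid s)=\pi_{{\rm ref},h}(a\mid s)\,e^{\eta(f_h(s,a)-V_{f,h}(s))}.$$

Set $V_{f,H+1}=0$. The temporal-difference error and the Bellman residual of $f$ are

$$\xi_{f,h}=R_h+V_{f,h+1}(s_{h+1})-f_h(s_h,a_h),\qquad b_{f,h}(s,a)=\mathbb E[\xi_{f,h}\mid s_h=s,a_h=a].$$

Inside expectations, functions with index $h$ are evaluated at $(s_h,a_h)$. The optimal function $Q^*$ takes values in $[0,H]$ and has zero residual, and $\pi^*=\pi_{Q^*}$ maximizes $J$ (Zhang, 2023).

Let $\mathbb P^\pi$ be the law of the state–action trajectory, and put $D(\pi,f)=\eta^{-1}\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\pi_f})$. We use the following standard identity.

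**Lemma 3.1 (Soft performance difference).** For every $f$ and every policy $\pi$ of finite value,

$$J(\pi_f)-J(\pi)=D(\pi,f)+\sum_{h=1}^H\big(\mathbb E^{\pi_f}b_{f,h}-\mathbb E^{\pi}b_{f,h}\big).\tag{1}$$

**Learning objective.** Let $\Pi$ be any set of policies containing $\{\pi_f:f\in\mathcal F\}$. The learner need not know $\Pi$. If it plays $\pi_t$ in episode $t$, its regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\sup_{\pi\in\Pi}J(\pi)-J(\pi_t)\Big).$$

Including $\pi^*$ in $\Pi$ gives the usual KL regret. The smallest choice of $\Pi$ gives regret against the best Gibbs policy, and then nothing is assumed about $\pi^*$.

### 3.2 On-Policy Misspecification

Fix an integer $d\ge1$ and let $\tau=10^{-4}/(\eta H\sqrt d)$. For $x\ge0$ define

$$\psi_1(x)=\min\{\eta H^2d\,x^2,\ H\sqrt d\,x\},\qquad \psi_2(x)=\begin{cases}\eta H^2x^2,&x\le\tau,\\ H\sqrt d\,x,&x>\tau.\end{cases}$$

We work under either of two assumptions. Each defines a misspecification level $\varepsilon$, which is not required to be small.

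**Assumption 3.2 (Bellman rank).** For each $h$, the matrix $(\mathbb E^{\pi_g}b_{f,h})_{g,f\in\mathcal F}$ has rank at most $d$. For any fixed $f^\circ\in\mathcal F$, set

$$\varepsilon=\max_h\ \sup_{\pi\in\Pi}\ \mathbb E^\pi\psi_1(|b_{f^\circ,h}|).$$

Only one function has to be accurate here. If $Q^*\in\mathcal F$, we may take $\varepsilon=0$.

**Assumption 3.3 (Approximately low-rank residuals).** There are unknown maps $\phi_h:\mathcal S\times\mathcal A\to\mathbb R^d$ and $\theta_h:\mathcal F\to\mathbb R^d$, and some $f^\circ\in\mathcal F$ with $\theta_h(f^\circ)=0$ for all $h$. Set

$$e_{f,h}=b_{f,h}-\langle\phi_h,\theta_h(f)\rangle,\qquad \varepsilon=\max_{h,f}\ \sup_{\pi\in\Pi}\ \mathbb E^\pi\psi_2(|e_{f,h}|).$$

We call $b_{f^\circ,h}$, respectively $e_{f,h}$, the *errors*. Two examples show the scope of the assumptions.

- **Linear classes with inherent Bellman error.** Let $\mathcal F=\prod_h\mathcal F_h$, where each $\mathcal F_h$ lies in a $d$-dimensional space. For each soft Bellman backup choose an approximant in $\mathcal F_h$. Assumption 3.3 holds with $e_{f,h}$ equal to the approximation error, and with $f^\circ$ obtained by backward recursion.
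- **No completeness.** Suppose the functions $f_h$ span $d_1$ dimensions. Suppose also that the transition kernels have rank $d_2$, with unknown features, or that the functions $V_{f,h+1}$ span $d_2$ dimensions. Both assumptions then hold with $d=d_1+d_2+1$ and $e_{f,h}=b_{f^\circ,h}$. The backups of the other functions may be far from $\mathcal F$.

## 4 Algorithm

The algorithm runs in phases. In each phase it holds an *anchor* $\bar\pi$, a Gibbs policy believed to be $\Delta$-optimal, and looks for one that is $\Delta/2$-optimal. Write $D(g)=D(\bar\pi,g)$. By (1), a function $g$ with zero residual improves on the anchor by exactly $D(g)$. The algorithm therefore tries the surviving $g$ with the largest estimated $D(g)$, and tests the residual term in (1).

To perform the test, define

$$W_h^g=\prod_{k\le h}\frac{\pi_{g,k}(a_k\mid s_k)}{\bar\pi_k(a_k\mid s_k)},\qquad \sigma_g=\min\{h:W^g_h>2\},\qquad u^g_h=W^g_h\mathbf 1\{\sigma_g>h\}-1,$$

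with $\min\emptyset=\infty$. The *anchored* and *uncovered* parts of the residual are

$$A_h(g,f)=\mathbb E^{\bar\pi}[u_h^g\,\xi_{f,h}],\qquad U_h(g,f)=\mathbb E^{\pi_g}[\mathbf 1\{\sigma_g\le h\}\,\xi_{f,h}].\tag{2}$$

A change of measure gives

$$\mathbb E^{\pi_g}b_{f,h}-\mathbb E^{\bar\pi}b_{f,h}=A_h(g,f)+U_h(g,f).\tag{3}$$

The chain rule for KL divergence gives

$$D(g)=\mathbb E^{\bar\pi}Y_g,\qquad Y_g=\frac1\eta\sum_h\mathrm{KL}\big(\bar\pi_h(\cdot\mid s_h)\,\|\,\pi_{g,h}(\cdot\mid s_h)\big).\tag{4}$$

The variables averaged in (2) and (4) are observable. Let $L=\lceil\log(2H|\mathcal F|^2T/\delta)\rceil$. A hat denotes the median of the sample means over $8L$ equal groups of episodes.

---

**Algorithm 1: Anchored Elimination**

**Input:** $T,\delta,\eta,\pi_{\rm ref},\mathcal F,d$, and $\rho\in\{1,\sqrt d\}$.

Set $K=H\lceil d\log_2(4d^2T)\rceil+1$ and $\Delta=\eta H^3$. Let $\bar\pi=\pi_f$ for any $f\in\mathcal F$. Repeat the following phase until $T$ episodes have been played.

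1. Set $\omega=\Delta/(100H\sqrt d)$. Let $n$ be the smallest number of the form $8L\cdot2^k$ with $n\ge2\cdot10^8\,\eta H^4dL/\Delta$.
2. Play $\bar\pi$ for $n$ episodes. Compute $\widehat D(g)$ and $\widehat A_h(g,f)$ for all $g,f,h$.
3. Set $\mathcal G=\{g:\widehat D(g)\le4\Delta\}$ and
$$\mathcal V=\{f\in\mathcal G:\ |\widehat A_h(g,f)|\le2\rho\omega\ \text{ for all }g\in\mathcal G,\ h\in[H]\}.$$
4. While $\mathcal V\ne\emptyset$, perform up to $K$ *trials*:
   - (a) Choose $g\in\arg\max_{f\in\mathcal V}\widehat D(f)$.
   - (b) For $m=8L,16L,\dots,n$, play $\pi_g$ for a block of $m$ fresh episodes. Compute $\widehat U_h(g,f)$ for all $f,h$, and set $w=\omega\sqrt{n/m}$. If $\max_h|\widehat U_h(g,g)|>20\sqrt d\,w$, *reject* $g$: delete from $\mathcal V$ every $f$ with $\max_h|\widehat U_h(g,f)|>2w$, and end the trial.
   - (c) If $g$ was not rejected, *accept* it and go to step 5.
5. If some $g$ was accepted, set $\bar\pi\leftarrow\pi_g$. In either case, halve $\Delta$.

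---

The guarantees below are statistical, since the algorithm enumerates $\mathcal F$. The constants have not been optimized.

## 5 Analysis

### 5.1 Upper Bound

**Theorem 5.1 (KL regret under on-policy misspecification).** Run Algorithm 1 with $\rho=1$ under Assumption 3.2, or with $\rho=\sqrt d$ under Assumption 3.3. With probability at least $1-\delta$,

$$\mathrm{Reg}(T)\le C\,\eta H^5d^2\,\log\Big(\frac{2H|\mathcal F|T}{\delta}\Big)\log^2(2dT)+C\,T\varepsilon,$$

where $C$ is a universal constant.

**Proof sketch.** All candidates are within KL divergence $O(\eta\Delta)$ of the anchor. Both variables in (2) therefore have second moment $O(\eta\Delta H^2)$. Testing to accuracy proportional to $\Delta$ then takes order $1/\Delta$ episodes, so the regret of a trial does not grow as $\Delta$ decreases.

Low rank limits a phase to $\widetilde O(Hd)$ rejections. This counting argument loses a factor $\sqrt d$ in accuracy. Under Assumption 3.3 we apply it only to $U_h$, because the anchor's data evaluate every $A_h$ at once. Since $U_h$ involves an event of probability $O(\eta\Delta)$, errors below $\tau$ cannot disturb it, even after amplification.

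Once $\Delta$ falls below a multiple of $\varepsilon$, the tests may discard $f^\circ$. They still ensure that each new anchor is at most $O(\Delta)$ worse than the previous one. These losses are summable, which is why $\varepsilon$ need not be known.

### 5.2 Lower Bounds

In the lower bounds $\Pi$ contains all policies. Let $d\ge2$, $\ell=\log(8T)$ and $\gamma=\sqrt{8\ell/d}$. Call an instance *$(q,x)$-misspecified* if:

- both assumptions hold with dimension $d$ and $e_{f,h}=b_{f^\circ,h}$;
- $|\mathcal F|\le8T$ and the rewards are noiseless;
- the errors are at most $x$ in absolute value, and vanish outside an event of probability $q$ determined by $s_1$.

**Theorem 5.2 (Both branches of $\psi_2$ are necessary).** Fix $q\in(0,1]$ and any learner.

1. If $x\le1/2$, some $(q,x)$-misspecified instance has
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{Tq}{2\eta}\log\cosh(\eta Hx).$$
2. If $2\ell\gamma/(\eta H)\le x\le\gamma/2$, some $(q,x)$-misspecified instance has
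$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{Tq\,H\sqrt d\,x}{4\sqrt{8\ell}}.$$

The lower endpoint in part 2 is $\Theta(\ell^{3/2}\tau)$. Thus the position of the jump in $\psi_2$ is also correct up to logarithms.

**Corollary 5.3 (The price of $p$-th moment errors).** Fix $p\in[1,\infty)$. Consider instances whose errors have $L_p(\mathbb P^\pi)$ norm at most $\zeta$ for every $\pi\in\Pi$, and let

$$\mathcal P=\min\big\{H\sqrt d\,\zeta,\ \ \eta H^2\zeta^2+\eta^{p-1}(H\sqrt d\,\zeta)^p\big\}.$$

1. Theorem 5.1 holds with $\varepsilon\le C_p\mathcal P$ under Assumption 3.3. For $p\le2$ the same is true under Assumption 3.2.
2. If $d\ge2$, $\eta H\ge4\ell$ and $\zeta\le1/(2\sqrt d)$, every learner has $\mathbb E\,\mathrm{Reg}(T)\ge c_p\,T\mathcal P/\ell^{3p/2-1}$ on some such instance that satisfies both assumptions and has $|\mathcal F|\le8T$.

The positive constants $C_p,c_p$ depend only on $p$.

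For $p\le2$, the dimension enters the leading term at every small error level. For $p>2$, it enters only through a term of higher order in $\zeta$.

**Remark 5.4 (Relation to the pointwise bounds).** For pointwise error $\zeta$, Hong et al. (2026) state misspecification terms $\eta T\zeta^2$ for bandits and $\eta H^3T\zeta^2$ for RL. Under Assumption 3.3, Theorem 5.1 gives $\eta H^2T\zeta^2$ when $\zeta\le\tau$.

Some restriction on $\zeta$ is necessary. Apply Theorem 5.2(2) with $H=q=1$, $\eta=4\ell$, $x=\gamma/2$ and $d=\lceil\sqrt T\rceil$. The expected regret is at least $T/8$. The class in that construction is affine in $d$ features, so their Theorem 5.1 would give $\widetilde O(\sqrt T)$. That theorem therefore cannot hold as stated. Its width-sum lemma omits a factor equal to the localization parameter $\lambda$. We use none of their bounds.

It is natural to ask whether accuracy under a few distinguished policies would suffice. It would not.

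**Proposition 5.5.** For every $T$ and every learner, there is a bandit instance with $d,\eta=O(\ell)$ and $|\mathcal F|=8T$, satisfying both assumptions, such that:

- the errors vanish with probability at least $1-1/(8T)$ under each of $\pi_{\rm ref}$, $\pi^*$ and $\pi_{f^\circ}$;
- $\mathbb E\,\mathrm{Reg}(T)\ge T/4$.

## 6 Conclusion

Logarithmic KL regret does not require pointwise accuracy or Bellman completeness. Low Bellman rank and one function with small on-policy residuals suffice, up to a misspecification term. With approximately low-rank residuals, we determined that term for every moment condition. Errors below about $1/(\eta H\sqrt d)$ cost their square with no dimension factor, and larger errors are amplified by $\sqrt d$.

Several questions remain. The powers of $H$ and $d$ in our logarithmic term exceed those reported under completeness, and we do not claim that they are optimal. Our rank conditions do not cover every class of bounded eluder dimension. We also do not know whether a computationally efficient algorithm attains the same guarantees.

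## A Notation

| Symbol | Meaning |
|---|---|
| $\xi_{f,h},\ b_{f,h}$ | Temporal-difference error and its conditional mean |
| $f^\circ,\ \varepsilon$ | Distinguished function and misspecification level |
| $\mathrm{gap}(\pi)$ | $J(\pi_{f^\circ})-J(\pi)$, possibly negative |
| $\bar\pi,\ \Delta,\ \omega,\ n$ | Anchor, scale, test accuracy and sample size of a phase |
| $D(g)$ | $\eta^{-1}\mathrm{KL}(\mathbb P^{\bar\pi}\Vert\mathbb P^{\pi_g})$ |
| $A_h,\ U_h$ | Anchored and uncovered parts of the residual |
| $\chi(y)$ | $\min\{\eta y^2,y\}$ |

## B Proofs

### B.1 Basic Inequalities

**Proof of Lemma 3.1.** Substitute $\log(\pi_h/\pi_{{\rm ref},h})=\log(\pi_h/\pi_{f,h})+\eta(f_h-V_{f,h})$ into $J$, and shift the index of $V_f$. This gives

$$J(\pi)=\mathbb E\,V_{f,1}(s_1)+\sum_h\mathbb E^\pi b_{f,h}-D(\pi,f).$$

Subtract this from the same identity for $\pi_f$. ∎

**Lemma B.1 (Range).** We have $0\le Y_g\le\eta H^3/2$ and $J(\pi^*)-J(\pi_g)\le\eta H^3/2$ for every $g\in\mathcal F$.

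*Proof.* Let $f,g$ take values in $[0,H]$. At a fixed state, put $X=g_h-f_h\in[-H,H]$. Hoeffding's lemma gives

$$\mathrm{KL}(\pi_{f,h}\|\pi_{g,h})=\log\mathbb E_{\pi_{f,h}}e^{\eta(X-\mathbb E_{\pi_{f,h}}X)}\le\eta^2H^2/2.$$

Summing over $h$ proves the first claim. The second follows in the same way, since (1) gives $J(\pi^*)-J(\pi_g)=D(\pi_g,Q^*)$. ∎

For $|u|\le1$, $y\ge0$ and $\lambda\ge1$,

$$|u|\,y\le\frac{u^2}{\lambda\eta}+\lambda\chi(y).\tag{5}$$

If $\eta y\ge1$, this holds because $\chi(y)=y$. Otherwise it follows from the AM–GM inequality. Note also that $\psi_1(x)=\chi(H\sqrt d\,x)$ and $\chi(Hx)\le\min\{\psi_1(x),\psi_2(x)\}$. Under either assumption, therefore,

$$\mathbb E^\pi\chi(H|b_{f^\circ,h}|)\le\varepsilon\qquad\text{for all }\pi\in\Pi,\ h\in[H].\tag{6}$$

**Lemma B.2 (Curvature around $f^\circ$).** Every $\pi\in\Pi$ of finite value satisfies $\mathrm{gap}(\pi)\ge\frac12D(\pi,f^\circ)-8\varepsilon$.

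*Proof.* Let $P,Q$ be densities of $\mathbb P^\pi$ and $\mathbb P^{\pi_{f^\circ}}$. Put $\nu=(P+Q)/2$ and $u=(P-Q)/(P+Q)$. Then $|u|\le1$ and

$$\mathbb E_\nu u^2=\int\frac{(P-Q)^2}{2(P+Q)}\le\int(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)=\eta D(\pi,f^\circ).$$

By (5) with $\lambda=4$, and by (6),

$$H\,\big|\mathbb E_Pb_{f^\circ,h}-\mathbb E_Qb_{f^\circ,h}\big|\le2\,\mathbb E_\nu\big[|u|\,H|b_{f^\circ,h}|\big]\le\tfrac12D(\pi,f^\circ)+8\varepsilon.$$

Average over $h$ and apply (1). ∎

**Lemma B.3 (Stopped likelihood ratios).** For all $g$ and $h$,

$$|u_h^g|\le1,\qquad \mathbb E^{\bar\pi}(u_h^g)^2\le4\eta D(g),\qquad \mathbb P^{\pi_g}(\sigma_g\le h)\le7\eta D(g).$$

*Proof.* Drop the index $g$. The first claim holds because $0\le W_h\le2$ on $\{\sigma>h\}$.

Let $\varphi(z)=z-1-\log z$, which is convex and nonnegative. Under $\bar\pi$, the process $W$ is a positive martingale with mean one. Optional stopping gives

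$$\mathbb E^{\bar\pi}\varphi(W_{\sigma\wedge h})\le\mathbb E^{\bar\pi}\varphi(W_H)=\eta D(g).$$

We have $\varphi(z)\ge(z-1)^2/4$ for $z\le2$, and $\varphi(z)\ge z/7\ge1/4$ for $z>2$. Hence $u_h^2\le4\varphi(W_{\sigma\wedge h})$, which proves the second claim. For the third,

$$\mathbb P^{\pi_g}(\sigma\le h)=\mathbb E^{\bar\pi}[W_\sigma\mathbf 1\{\sigma\le h\}]\le7\,\mathbb E^{\bar\pi}\varphi(W_{\sigma\wedge h}).\qquad∎$$

The next lemma is a form of the volumetric argument of Jiang et al. (2017).

**Lemma B.4 (Counting).** Let $M$ be a $k\times k$ matrix of rank at most $d$, with entries bounded in absolute value by $B\ge1$. Suppose $|M_{ij}|\le6$ for $i<j$, and $|M_{jj}|\ge16\sqrt d$ for all $j$. Then $k\le d\log_2(d^2B^2)$.

*Proof.* Among the rows, choose a basis of the row space with maximal volume. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. Thus $M_{ij}=\langle x_i,y_j\rangle$ for vectors in $\mathbb R^d$ with $\|x_i\|^2\le d$ and $\|y_j\|^2\le dB^2$. Define

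$$\Sigma_0=\frac{I}{dB^2},\qquad \Sigma_j=\Big(1-\frac1{2d}\Big)\Sigma_{j-1}+\frac1{2d}\cdot\frac{x_jx_j^\top}{36}.$$

The matrix $\Sigma_{j-1}$ is a convex combination of $\Sigma_0$ and the matrices $x_ix_i^\top/36$ with $i<j$. Hence $y_j^\top\Sigma_{j-1}y_j\le1$. Cauchy–Schwarz then gives $x_j^\top\Sigma_{j-1}^{-1}x_j\ge256d$, and so

$$\frac{\det\Sigma_j}{\det\Sigma_{j-1}}\ge\Big(1-\frac1{2d}\Big)^d\Big(1+\frac{128}{36}\Big)\ge2.$$

Since $\Sigma_k\preceq dI$, we conclude that $2^k\le(d^2B^2)^d$. ∎

### B.2 Proof of the Upper Bound

**Lemma B.5 (Confidence).** With probability at least $1-\delta$, every computed estimate satisfies the following:

- $|\widehat D(g)-D(g)|\le(D(g)+\Delta)/100$;
- if $D(g)\le5\Delta$, then $|\widehat A_h(g,f)-A_h(g,f)|\le\omega$ and $|\widehat U_h(g,f)-U_h(g,f)|\le w$.

Moreover, $D(g)\le5\Delta$ implies $|A_h(g,f)|,|U_h(g,f)|\le\omega\sqrt n$.

*Proof.* Given the past, the episodes of a block are i.i.d. Consider $m$ samples of a variable with variance at most $v$. By Chebyshev's inequality, each group mean has error above $\sqrt{32vL/m}$ with probability at most $1/4$. By Hoeffding's inequality, the median has such an error with probability at most $e^{-L}$. There are at most $2H|\mathcal F|^2T$ estimates, so with probability $1-\delta$ none of them does.

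By Lemma B.1, $Y_g$ has variance at most $\eta H^3D(g)/2$. The choice of $n$ makes its estimation error at most $\sqrt{D(g)\Delta}/50\le(D(g)+\Delta)/100$.

Given the trajectory through $a_h$, the second moment of $\xi_{f,h}$ is at most $(H+2)^2\le9H^2$. If $D(g)\le5\Delta$, Lemma B.3 shows that both variables in (2) have second moment at most $v=315\eta\Delta H^2$. The choice of $n$ ensures $32vL\le\omega^2n$, which proves the remaining claims. ∎

We work on this event from now on. Every $g\in\mathcal G$ then satisfies

$$D(g)\le5\Delta,\qquad |\widehat D(g)-D(g)|\le0.06\Delta.\tag{7}$$

Call a phase *valid* if $\Delta\ge10^7\varepsilon$.

**Lemma B.6 (Errors in a valid phase).** In a valid phase, every $g$ with $D(g)\le5\Delta$ satisfies

$$|A_h(g,f^\circ)|\le\rho\omega,\qquad |U_h(g,f^\circ)|\le\omega.$$

Under Assumption 3.3 we also have, for every $f$,

$$\mathbb E^{\pi_g}\big[\mathbf 1\{\sigma_g\le h\}\,|e_{f,h}|\big]\le\omega.\tag{8}$$

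*Proof.* In (2) we may replace $\xi_{f,h}$ by $b_{f,h}$. By Lemma B.3, both weights in (2) are bounded by one and have second moment at most $35\eta\Delta$.

Under Assumption 3.2, apply (5) with $\lambda=10^4$ and $y=H\sqrt d\,|b_{f^\circ,h}|$. Both $H\sqrt d\,|A_h(g,f^\circ)|$ and $H\sqrt d\,|U_h(g,f^\circ)|$ are at most

$$35\cdot10^{-4}\Delta+10^4\varepsilon\le\Delta/100=H\sqrt d\,\omega.$$

Under Assumption 3.3, the same calculation with $y=H|b_{f^\circ,h}|$ and (6) gives $|A_h(g,f^\circ)|\le\sqrt d\,\omega$. Splitting $|e_{f,h}|$ at $\tau$ gives

$$H\sqrt d\ \mathbb E^{\pi_g}\big[\mathbf 1\{\sigma_g\le h\}|e_{f,h}|\big]\le H\sqrt d\,\tau\cdot35\eta\Delta+\varepsilon\le\Delta/100.$$

This is (8). Taking $f=f^\circ$ bounds $U_h(g,f^\circ)$. ∎

**Lemma B.7 (Safety).** The following hold in every phase, valid or not.

1. If a trial plays $\pi_g$ in a block of size $m>8L$, then $J(\bar\pi)-J(\pi_g)\le\Delta\sqrt{n/m}$.
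2. If $g$ is accepted, then $\sum_h(|A_h(g,g)|+|U_h(g,g)|)\le0.24\Delta$ and $J(\bar\pi)-J(\pi_g)\le0.24\Delta$.

*Proof.* By (1), (3) and $D(g)\ge0$,

$$J(\bar\pi)-J(\pi_g)\le\sum_h\big(|A_h(g,g)|+|U_h(g,g)|\big).$$

Since $g$ passed step 3, $|A_h(g,g)|\le3\sqrt d\,\omega$.

In case 1, $g$ was not rejected in the block of size $m/2$. Hence $|U_h(g,g)|\le21\sqrt d\,\omega\sqrt{2n/m}$. In case 2, it was not rejected in the block of size $n$, so $|U_h(g,g)|\le21\sqrt d\,\omega$. Both claims follow from $H\sqrt d\,\omega=\Delta/100$. ∎

**Lemma B.8 (Progress).** Suppose a valid phase starts with $\mathrm{gap}(\bar\pi)\le\Delta$ and is completed. Then it accepts some $g$, and $\mathrm{gap}(\pi_g)\le\Delta/2$.

*Proof.* **Step 1: $f^\circ$ survives.** Lemma B.2 gives $D(f^\circ)\le2\Delta+16\varepsilon\le3\Delta$, so $f^\circ\in\mathcal G$. By Lemmas B.5 and B.6, and because $w\ge\omega$, the function $f^\circ$ enters $\mathcal V$ and is never deleted.

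**Step 2: there are fewer than $K$ rejections.** Assign each rejection to one step $h$ at which the threshold was exceeded. Fix $h$. Let $g_1,\dots,g_k$ be the functions assigned to it, in order, and let $w_1,\dots,w_k$ be the values of $w$ at their rejections. For $i<j$, the function $g_j$ survived the rejection of $g_i$. Thus

$$|U_h(g_i,g_j)|\le3w_i\quad(i<j),\qquad |U_h(g_j,g_j)|\ge(20\sqrt d-1)w_j.$$

Define a $k\times k$ matrix by

$$w_iM_{ij}=\begin{cases}\mathbb E^{\pi_{g_i}}b_{g_j,h}-\mathbb E^{\bar\pi}b_{g_j,h}&\text{under Assumption 3.2},\\[2pt] \mathbb E^{\pi_{g_i}}\big[\mathbf 1\{\sigma_{g_i}\le h\}\langle\phi_h,\theta_h(g_j)\rangle\big]&\text{under Assumption 3.3}.\end{cases}$$

In both cases $M$ has rank at most $d$. In the first case this uses that $\bar\pi$ is the Gibbs policy of a member of $\mathcal F$.

In the first case, (3) and step 3 of the algorithm show that $w_iM_{ij}$ differs from $U_h(g_i,g_j)$ by $|A_h(g_i,g_j)|\le3\omega$. In the second case, (8) bounds the difference by $\omega$. Therefore $|M_{ij}|\le6$ for $i<j$, and $|M_{jj}|\ge16\sqrt d$.

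Since $n\le T$, the last claim of Lemma B.5 bounds every entry by $2\sqrt T$. Lemma B.4 gives $k\le d\log_2(4d^2T)$. Summing over $h$, there are fewer than $K$ rejections. As $\mathcal V$ is never empty, some $g$ is accepted.

**Step 3: the accepted policy is better.** The choice of $g$ gives $\widehat D(g)\ge\widehat D(f^\circ)$. By (7), $D(f^\circ)-D(g)\le0.12\Delta$. Apply (1) and (3) to $f^\circ$ and to $g$, and subtract:

$$\mathrm{gap}(\pi_g)=D(f^\circ)-D(g)+\sum_h(A_h+U_h)(f^\circ,f^\circ)-\sum_h(A_h+U_h)(g,g).$$

By Lemmas B.6 and B.7, this is at most $(0.12+0.02+0.24)\Delta\le\Delta/2$. ∎

**Proof of Theorem 5.1.** By Lemma B.1, the first anchor has gap at most $\Delta$. By Lemma B.8, this remains true up to and including the first invalid phase, if there is one. In that phase $\Delta<10^7\varepsilon$. From then on, each phase increases the anchor's gap by at most $0.24\Delta$, by Lemma B.7, and $\Delta$ halves. Hence in every phase

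$$\mathrm{gap}(\bar\pi)\le\Delta+2\cdot10^7\varepsilon.$$

Lemma B.2 gives $\sup_{\pi\in\Pi}J(\pi)\le J(\pi_{f^\circ})+8\varepsilon$. The regret of an episode is therefore at most

$$\Delta+O(\varepsilon)+J(\bar\pi)-J(\pi_t).$$

The $O(\varepsilon)$ terms sum to $O(T\varepsilon)$. We bound the other terms phase by phase.

Step 2 contributes $n\Delta$. A trial has at most $2n$ episodes. Using Lemma B.1 for its first block and Lemma B.7 for the others, it contributes at most

$$2n\Delta+4L\eta H^3+\sum_m\Delta\sqrt{nm}\le6n\Delta+4L\eta H^3.$$

Since $\Delta\le\eta H^3$, we have $n\Delta=O(\eta H^4dL)$. A phase thus contributes $O(K\eta H^4dL)$. The $j$-th phase needs at least $2^{j-1}$ episodes to finish, so at most $2+\log_2T$ phases begin. Substituting $K$ and $L$ proves the theorem. ∎

### B.3 Proofs of the Lower Bounds

The constructions share one layout. With probability $1-q$ the episode is *idle*: it stays in a state where all rewards and all functions in $\mathcal F$ are zero. Otherwise it is *active*. In an active episode, the states at steps $2,\dots,H$ record the initial state and the first action $a$. Later actions have no effect, and the same reward is paid at all $H$ steps. The reference policy is uniform unless stated otherwise.

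**Proof of Theorem 5.2(1).** An active episode starts at a uniformly random context $c\in[2T]$. The actions are $\pm1$. The reward is $1/2+x\kappa_ca$, where the $\kappa_c$ are independent uniform signs, drawn once.

Let $\mathcal F$ contain only the function with $f_h=(H-h+1)/2$ on active states. Its residual there is $x\kappa_ca$, so the instance is $(q,x)$-misspecified.

The optimal value from each context is $H/2+\eta^{-1}\log\cosh(\eta Hx)$. If $c$ has not yet been seen, $\kappa_c$ is independent of the learner's policy. The learner's expected value from $c$ is then at most $H/2$. Before every episode, the unseen contexts have total probability at least $q/2$. The regret from every other initial state is nonnegative. Averaging over the signs proves the claim. ∎

**Proof of Theorem 5.2(2).** There are unit vectors $v_1,\dots,v_{8T}\in\mathbb R^{d-1}$ with $|\langle v_a,v_k\rangle|\le\gamma$ for $a\ne k$. Indeed, for independent normalized sign vectors, each pair violates this with probability at most $2e^{-(d-1)\gamma^2/2}\le2(8T)^{-2}$, and a union bound applies.

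Let $\mu=x/\gamma$, so that $2\ell/(\eta H)\le\mu\le1/2$. The action set is $[8T]$. In instance $i$, the active reward is $\mu(1+\mathbf 1\{a=i\})$. The class consists of the functions

$$f^k_h=(H-h+1)\,\mu\,(1+\langle v_k,v_a\rangle),\qquad k\in[8T].$$

On active states their residuals are

$$b_{f^k,h}=\mu\langle v_i-v_k,v_a\rangle+\mu\big(\mathbf 1\{a=i\}-\langle v_i,v_a\rangle\big).$$

The second term does not depend on $k$ and is at most $\mu\gamma=x$ in absolute value. The residuals span at most $d$ dimensions. Hence the instance is $(q,x)$-misspecified with $f^\circ=f^i$.

From the active initial state, playing $i$ and then following $\pi_{\rm ref}$ has value $2H\mu-\ell/\eta\ge\frac32H\mu$. The learner's value is at most $H\mu(1+\pi_t(i))$, where $\pi_t(i)$ is its probability of choosing $i$ first.

Couple the run on instance $i$ with a run in which every active reward is $\mu$. The two agree until $i$ is chosen as the first action of an active episode. The second run does not depend on $i$ and makes at most $T$ such choices. For uniformly random $i$, therefore,

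$$\mathbb E\,\pi_t(i)\le\frac{T+1}{8T}\le\frac14.\tag{9}$$

The expected regret, averaged over $i$, is at least $TqH\mu/4$. This is the stated bound. ∎

**Proof of Proposition 5.5.** Use the preceding construction with $H=q=1$, $\mu=1/2$, $\eta=16\ell$ and $d=\lceil32\ell\rceil$, so that $\gamma\le1/2$. Add an action $0$ with $v_0=0$. Give each original action reference probability $(8T)^{-2}$, and give action $0$ the rest.

The error vanishes at actions $0$ and $i$. The other actions have total probability at most $1/(8T)$ under $\pi_{\rm ref}$. The same holds under $\pi^*$, which increases only the relative weight of $i$. Under $\pi_{f^i}$ their total probability is at most $8Te^{-\eta\mu(1-\gamma)}\le(8T)^{-3}$.

Playing $i$ has value $1-2\ell/\eta=7/8$. By (9), the learner's average value is at most $5/8$. ∎

### B.4 Proof of Corollary 5.3

**Upper bound.** Both $\psi_1(x)$ and $\psi_2(x)$ are at most $H\sqrt d\,x$, so $\varepsilon\le H\sqrt d\,\zeta$.

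For $p\le2$ we have $\psi_1(x)\le\eta^{p-1}(H\sqrt d\,x)^p$ and $\psi_2\le10^4\psi_1$. For $p\ge2$,

$$\psi_2(x)\le\eta H^2x^2+\frac{H\sqrt d\,x^p}{\tau^{p-1}}=\eta H^2x^2+10^{4(p-1)}\eta^{p-1}(H\sqrt d\,x)^p.$$

Taking expectations gives $\varepsilon\le C_p\mathcal P$.

**Lower bound.** The errors of a $(q,x)$-misspecified instance have $L_p$ norm at most $q^{1/p}x$ under every policy. Let $x_0=2\ell\gamma/(\eta H)$ and $y=\eta H\sqrt d\,\zeta$. The hypotheses give $x_0,\zeta\le\gamma/2$. We may assume $\zeta>0$.

If $\zeta\ge x_0$, apply Theorem 5.2(2) with $q=1$ and $x=\zeta$. It gives regret at least $T\mathcal P/(4\sqrt{8\ell})$.

If $\zeta<x_0$, apply it with $x=x_0$ and $q=(\zeta/x_0)^p$. It gives regret at least

$$\frac{T\ell}{2\eta}\Big(\frac{y}{2\ell\sqrt{8\ell}}\Big)^p.$$

For $y\ge1$ this suffices, because $\mathcal P\le y^p/\eta$. For $y<1$, Theorem 5.2(1) with $q=1$ and $x=\zeta$ also gives regret at least $T\eta H^2\zeta^2/6$, since $\log\cosh z\ge z^2/3$ on $[0,1]$. The larger of the two bounds is at least $c_pT\mathcal P/\ell^{3p/2-1}$. ∎
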